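# A SHARP QUANTITATIVE EQUIVALENCE THEOREM AND NODE REMOVAL THRESHOLDS FOR MULTI-STAGE D-OPTIMUM SENSOR SCHEDULING

Claude

*Autonomous unpublished manuscript*

The paper deals with continuous D-optimum schedules for a finite sensor network used to estimate $m\ge2$ parameters over $K$ time stages. A non-singular schedule is known to be optimal exactly when the mean and the maximum of its sensitivity function agree in every stage. This theorem is extended to arbitrary values of these $2K$ numbers, by a complete description of the possible eigenvalues of the optimal information matrix relative to the current one. The description yields a variational formula for the largest safe node removal threshold depending only on the same $2K$ numbers. Two explicit rules follow. The first is the best one based on the stage means and the total optimality gap. The second retains a band of sensitivities whose width is within an absolute constant factor of the smallest possible, uniformly in the numbers of stages and parameters. An example shows that a previously published stage-wise rule can remove a node needed by the optimal schedule.

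**Keywords:** sensor network, sensor scheduling, D-optimum design, equivalence theorem, support points.

## 1. Introduction

The accuracy with which the parameters of a distributed parameter system (DPS) can be estimated depends on where and when its state is observed. In a scanning network, the observation horizon is split into stages and the effort of each stage is shared among the nodes (Uciński, 2004; Patan, 2012). Most nodes usually receive no weight in the optimal schedule. Recognizing them early saves both computation and communication.

For a single stage, Pronzato (2003) showed that a point with sufficiently low sensitivity cannot support a D-optimum design. Harman and Pronzato (2007) found the best threshold depending on the number of parameters and the optimality gap, and Harman and Trnovská (2009) treated information matrices of arbitrary rank. Related rules exist for other criteria (Pronzato, 2013; Pronzato and Sagnol, 2021) and for sparse regression (Ndiaye *et al.*, 2017).

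Several stages bring a new difficulty. At the optimum, the support points of a stage share one sensitivity value. With one stage this value is the number of parameters, but with several stages it is unknown. Harman (2014) gave removal rules for stratified designs, which have the same constraint structure, by working with the vertices of the polytope of feasible designs (see also Harman and Benková, 2017). This is the closest valid result known to us. It charges the uncertainty of the whole experiment to each stage, so it weakens as stages are added. Patan and Kowalów (2018) gave a stage-wise equivalence theorem and proposed a stage-wise threshold. As we show below, that threshold is not safe when evaluated at the current design.

The contribution of this work is a quantitative form of their equivalence theorem, together with its consequences for node removal. We call the list of stage means and maxima of the sensitivity function the *profile* of a design.

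- Theorem 1 determines exactly which relative eigenvalues and optimal stage sensitivities are compatible with a given profile.
- Theorem 2 gives the largest safe threshold depending only on the profile.
- Theorem 3 evaluates the best threshold when only the stage means and the total gap $\epsilon>0$ are used. It is never below the vertex threshold, and it is strictly above it in every stage whose mean lies in $(0,m-1)$.
- Theorem 4 gives an explicit rule which is optimal in width, up to an absolute factor, for every profile. The relative width is at most $\sqrt{2\epsilon}$, and it can be as small as order $\epsilon$ when the gap is unevenly distributed.

Section 2 states the problem. Section 3 contains the optimality conditions and Section 4 the removal rules. Examples follow in Section 5 and conclusions in Section 6. The proofs are collected in the Appendix.

**Notation.** We write $\mathbb S^m_+$ for the non-negative definite symmetric matrices of order $m$, $\boldsymbol e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $a_+=\max\{a,0\}$. We put $\mathcal K=\{1,\dots,K\}$. For $a\in\mathbb R^K$ and $S\subseteq\mathcal K$, we set $a(S)=\sum_{k\in S}a_k$.

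## 2. Multi-stage scheduling problem

Consider a DPS with an $s$-dimensional state $y(x,t;\theta)$, where $\theta\in\mathbb R^m$. Throughout, $m\ge2$. The state can be observed at the nodes $X=\{x^1,\dots,x^N\}$ during the stages $T_1,\dots,T_K$, which partition $[0,t_f]$. With $G=\partial y/\partial\theta$ evaluated at a nominal parameter value, the local information matrices are

$$\Upsilon_k(x)=\frac1{t_f}\int_{T_k}G^{\mathsf T}(x,t)G(x,t)\,\mathrm dt\in\mathbb S^m_+ .$$

A design $\xi$ consists of weights $p_{kj}\ge0$ with $\sum_jp_{kj}=1$ for each $k$. Its information matrix is

$$M(\xi)=\sum_{k=1}^KM_k(\xi),\qquad M_k(\xi)=\sum_{j=1}^Np_{kj}\Upsilon_k(x^j).$$

A design $\xi^\star$ is optimal if it maximizes $\log\det M(\xi)$. We assume that the current design $\xi$ has a non-singular information matrix. By strict concavity, all optimal designs then share one positive definite matrix $M^\star$.

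Define the sensitivity function, its stage mean and its stage maximum by

$$\phi_k(x,\xi)=\operatorname{trace}[M^{-1}(\xi)\Upsilon_k(x)],\qquad \varsigma_k=\sum_jp_{kj}\phi_k(x^j,\xi),\qquad \mu_k=\max_{x\in X}\phi_k(x,\xi).$$

The stage gaps are $\epsilon_k=\mu_k-\varsigma_k$, and the total gap is $\epsilon=\sum_k\epsilon_k$. The equivalence theorem of Patan and Kowalów (2018, Thm. 1), a multi-stage form of that of Kiefer and Wolfowitz (1960), states that

$$\xi\text{ is optimal}\iff\epsilon_1=\dots=\epsilon_K=0. \tag{1}$$

Put $\sigma_k=\max_x\phi_k(x,\xi^\star)$. By (1), we have $\sigma(\mathcal K)=m$, and $\phi_k(x,\xi^\star)=\sigma_k$ at every node used by $\xi^\star$ in stage $k$.

A *profile* is any list $(\varsigma_k,\mu_k)_{k\in\mathcal K}$ with $0\le\varsigma_k\le\mu_k$ and $\varsigma(\mathcal K)=m$. Every non-singular design has a profile. Following Harman and Pronzato (2007), we compare $\xi$ with the optimum through the eigenvalues

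$$0<\lambda_1\le\dots\le\lambda_m\quad\text{of}\quad M^{-1}(\xi)M^\star .$$

A pair $(\lambda,\sigma)$ is *realizable* for a profile if it arises from some $N$, some matrices $\Upsilon_k(x^j)\in\mathbb S^m_+$ and some design with that profile.

**Remark 1.** The sharpness statements of Theorems 1–4 need only matrices $\Upsilon_k(x^j)=g_{kj}g_{kj}^{\mathsf T}$, and these occur already for $s=1$. Take $y=\sum_{k,j}b_k(t)\chi_j(x)g_{kj}^{\mathsf T}\theta$, where $b_k$ is smooth and supported inside $T_k$ with $\int b_k^2=t_f$, and $\chi_j$ is smooth with $\chi_j(x^i)=\delta_{ij}$. This state solves a diffusion equation whose source is linear in $\theta$.

## 3. Quantitative optimality conditions

Number the stages so that $\varsigma_k/\mu_k$ is non-increasing, with the convention $0/0=1$. Put $S_j=\{1,\dots,j\}$ and $S_0=\emptyset$. For a given $\lambda$, $r\in[0,m]$ and $z\ge0$, define

$$F(r)=\min\Big\{\sum_i\frac{u_i}{\lambda_i}:\ u\in[0,1]^m,\ \sum_iu_i=r\Big\},$$

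$$J(z)=\max\Big\{\sum_iu_i:\ u\in[0,1]^m,\ \sum_i\lambda_iu_i\le z\Big\},$$

$$\Gamma(z)=\min\Big\{J(z),\ m-\frac{m+\epsilon-z}{\lambda_m}\Big\}.$$

The two linear programs are solved by filling the coordinates in order of increasing cost. All three functions are non-decreasing and piecewise linear. The function $F$ is convex, while $J$ and $\Gamma$ are concave.

**Theorem 1.** *Fix a profile and numbers $0<\lambda_1\le\dots\le\lambda_m$.*

*(i) The pair $(\lambda,\sigma)$ is realizable if and only if*

$$\sigma(\mathcal K)=m,\qquad F(\varsigma(S))\le\sigma(S)\le\Gamma(\mu(S))\quad\text{for all }S\subseteq\mathcal K. \tag{2}$$

*It can then be realized with local matrices of rank at most one.*

*(ii) Such a vector $\sigma$ exists if and only if*

$$\sum_i\lambda_i\le m+\epsilon,\qquad F(\varsigma(S_j))\le\Gamma(\mu(S_j))\quad\text{for }j=0,\dots,K. \tag{3}$$

*(iii) Under (3), the least possible value of $\sigma_k$ is*

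$$\underline\sigma_k(\lambda)=\max\Big\{m-\Gamma(m+\epsilon-\mu_k),\ \max_{0\le j\le K}\big[F(\varsigma(S_j\cup\{k\}))-\Gamma(\mu(S_j\setminus\{k\}))\big]\Big\}. \tag{4}$$

The proof is given in Section A1.

**Remark 2.** The first inequality of (3) and the case $j=K$ give

$$\sum_i\lambda_i\le m+\epsilon,\qquad\sum_i\lambda_i^{-1}\le m. \tag{5}$$

These are the two inequalities used by Harman and Pronzato (2007). Theorem 1 supplies the remaining ones and shows that the list is complete.

**Remark 3.** Both directions of (1) are limiting cases of (3). If $\epsilon=0$, then (5) forces $\lambda=\mathbf 1$. If $\lambda=\mathbf 1$, then the case $j=0$ gives $0\le-\epsilon$.

## 4. Removal of non-informative nodes

**4.1. Existing rules.** A threshold for stage $k$ is *safe* if, in every problem, a node with $\phi_k(x,\xi)$ below it has zero weight in stage $k$ of every optimal design. For $K=1$, the best safe threshold depending on $m$ and $\epsilon$ is (Harman and Pronzato, 2007; Harman and Trnovská, 2009)

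$$H_m(\epsilon)=m\Big(1+\frac\epsilon2-\frac{\sqrt{\epsilon(4+\epsilon-4/m)}}2\Big).$$

The vertex approach of Harman (2014) applies this bound to the designs which choose one node in each stage. In the present notation it gives the safe threshold

$$\tau_k^{\mathrm V}=H_m(\epsilon)-\sum_{l\ne k}\mu_l=\mu_k-\big(m+\epsilon-H_m(\epsilon)\big). \tag{6}$$

Theorem 2 of Patan and Kowalów (2018), with the stage mean evaluated at the current design, proposes

$$\varsigma_k\,d(s\epsilon_k),\qquad d(r)=1+\frac r2-\frac{\sqrt{r(4+r)}}2. \tag{7}$$

The last line of their proof contains the unknown $\sigma_k$ in place of $\varsigma_k$. The two agree for $K=1$, but Section 5.1 shows that (7) is not safe for $K=2$.

**4.2. The best threshold for a given profile.** Let $\Lambda$ be the set of ordered positive vectors satisfying (3). It contains $(1+\epsilon/m)\mathbf 1$, so it is not empty. Define

$$\tau_k=\inf_{\lambda\in\Lambda}\lambda_1\,\underline\sigma_k(\lambda). \tag{8}$$

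**Theorem 2.** *For every profile, $\tau_k$ is safe and $\tau_k\le\mu_k$. Conversely, let $\tau_k<\varphi\le\mu_k$. Then there are a problem with local matrices of rank at most one, a design $\xi$ with the given profile, and a node $x$ with $\phi_k(x,\xi)=\varphi$ which has positive weight in stage $k$ of every optimal design. Hence $\tau_k$ is the largest safe threshold depending only on the profile.*

The proof is given in Section A2. Formula (8) is a minimization in $m$ variables, and we do not claim that it is convex. The next two results avoid it.

**4.3. The best threshold for a given total gap.** For $0<a\le m$, put $w_i=\min\{1,(a-m+i)_+\}$, $i=1,\dots,m$, and

$$h(a,\epsilon)=w_1+\max_{c\ge0}\Big\{c-\Big(\sqrt{cm(m+\epsilon)}-\sum_{i=2}^m\sqrt{c+w_i}\Big)^2\Big\}. \tag{9}$$

**Theorem 3.** *Let $\epsilon>0$ and $\varsigma_k>0$.*

*(i) We have $\tau_k\ge h(\varsigma_k,\epsilon)$. For any prescribed $\varsigma_1,\dots,\varsigma_K$ and $\epsilon$, equality holds for some division of $\epsilon$ into stage gaps.*

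*(ii) For $n=1,\dots,m-1$,*

$$h(n,\epsilon)=B-\sqrt{B^2-n^2},\qquad B=\frac{R^2-n^2-1}2,\qquad R=\sqrt{m(m+\epsilon)}-m+n+1.$$

*Moreover, $h(a,\epsilon)=a\,h(1,\epsilon)$ for $a\le1$, and $h(a,\epsilon)=h(m-1,\epsilon)+a-m+1$ for $a\ge m-1$. In particular, $h(m,\epsilon)=H_m(\epsilon)$.*

*(iii) We have $h(\varsigma_k,\epsilon)\ge\tau_k^{\mathrm V}$, with strict inequality if $\varsigma_k<m-1$.*

The proof is given in Section A3. Every value of $c$ in (9) gives a safe threshold, so the maximization need not be exact. For $K=1$ the theorem returns the known bound $H_m(\epsilon)$.

**4.4. An explicit rule of optimal order.** The division of the gap among the stages carries further information. Up to a constant factor, its effect on the threshold is captured by the single number

$$\omega=\min_{0\le j\le K}\Big\{z_j+\sqrt{z_j^2+2\epsilon(S_j)}\Big\},\qquad z_j=\mu(\mathcal K\setminus S_j). \tag{10}$$

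The choice $j=K$ shows that $\omega\le\sqrt{2\epsilon}$.

**Theorem 4.** *For every profile, each $\lambda\in\Lambda$ satisfies $\lambda_m/\lambda_1\le e^\omega$. For every stage $k$,*

$$e^{-\omega}\mu_k\ \le\ \tau_k\ \le\ \Big(1-\frac{\min\{\omega,1\}}{40}\Big)\mu_k. \tag{11}$$

*In particular, a node $x$ may be removed from stage $k$ whenever*

$$\phi_k(x,\xi)<e^{-\omega}\mu_k. \tag{12}$$

The proof is given in Section A4. Since $1-e^{-\omega}\le\min\{\omega,1\}$, the band $[e^{-\omega}\mu_k,\mu_k]$ retained by (12) is at most 40 times as wide as the optimal band $[\tau_k,\mu_k]$.

**Remark 4.** We have not optimized the constant 40. The exponent in (12), however, cannot be replaced by $-c\omega$ with an absolute constant $c<1$. Indeed, for $0<\varsigma_k\le1$, Theorem 3 provides profiles with $\tau_k/\mu_k\le h(1,\epsilon)=1-\sqrt{2\epsilon}+O(\epsilon)$.

**Remark 5.** Every node satisfies

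$$\lambda_1\phi_k(x,\xi^\star)\le\phi_k(x,\xi)\le\lambda_m\phi_k(x,\xi^\star). \tag{13}$$

Hence $\mu_k\ge\lambda_1\sigma_k$, and a node retained by (12) has $\phi_k(x,\xi^\star)\ge e^{-2\omega}\sigma_k$. For $\gamma>0$, all nodes with $\phi_k(x,\xi^\star)<e^{-\gamma}\sigma_k$ are therefore removed once $\epsilon\le\gamma^2/8$. This accuracy does not depend on $m$, $K$, $N$ or $s$.

## 5. Illustrative examples

**5.1. A stage cannot be screened in isolation.** Let $m=K=N=2$ and $0<\gamma<1$. Put

$$\Upsilon_1(x^1)=\operatorname{diag}(0,1),\qquad\Upsilon_1(x^2)=\operatorname{diag}(\gamma,0),$$

$$\Upsilon_2(x^1)=\operatorname{diag}(1,0),\qquad\Upsilon_2(x^2)=\operatorname{diag}(1,1+1/\gamma).$$

Let $\xi$ use only $x^1$ in both stages. Then $M(\xi)=I_2$, $\varsigma_1=\mu_1=1$ and $\phi_1(x^2,\xi)=\gamma$. The threshold (7) equals one, so it removes $x^2$ from the first stage.

An optimal design uses only $x^2$ in the second stage. With weight $p$ on $x^2$ in the first stage, the determinant is $(1+p\gamma)(2+1/\gamma-p)$, whose derivative is $2\gamma(1-p)$. The optimum is $p=1$, so the removed node should carry the whole weight. Since $\gamma$ is arbitrary, no positive threshold based on $\varsigma_1$ and $\mu_1$ alone is safe here.

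Replacing $\epsilon_k$ by the total gap does not repair (7) for $s=1$. For $m=2$, Theorem 3 gives $h(1,\epsilon)=d(2\epsilon)<d(\epsilon)$.

**5.2. Many stages with equal gaps.** The widths of the bands retained by (6) add up to $K(m+\epsilon-H_m(\epsilon))$, which behaves like $K\sqrt{m(m-1)\epsilon}$ as $\epsilon\to0$. For (12), they add up to at most $(m+\epsilon)\sqrt{2\epsilon}$. In this limit the gain is a factor of at least $K/2$. Table 1 gives numerical values.

Table 1. Thresholds divided by $\mu_k$ for $m=3$, $\varsigma_k=3/K$ and $\epsilon_k=0.01/K$.

| Rule | $K=3$ | $K=10$ | $K\ge13$ |
|---|---|---|---|
| Vertex rule (6) | 0.760 | 0.201 | negative |
| Rule (12) | 0.868 | 0.868 | 0.868 |

**5.3. One lagging stage.** Let $\varsigma_k=m/K$ for all $k$, and let $\epsilon=m/K$. If the gap is spread evenly, then $\omega=\sqrt{2\epsilon}$. If it lies entirely in the last stage, then $j=K-1$ in (10) gives $\omega\le4\epsilon$. The two profiles have the same means and the same total gap. By (11), the optimal relative width as $K\to\infty$ is of order $\sqrt\epsilon$ for the first and $O(\epsilon)$ for the second.

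## 6. Concluding remarks

The equivalence theorem for multi-stage D-optimum scheduling has been extended to an exact description of the relative eigenvalues and optimal stage sensitivities compatible with any profile. This determines the best removal threshold based on the profile, and it leads to explicit rules that remain effective with many stages.

Optimality of the thresholds refers to the worst case over all problems with the stated data. Tests that use the individual local matrices may remove more nodes. The results also assume that $M(\xi)$ is known exactly. Open questions include the efficient evaluation of (8), the effect of inexact consensus estimates of $M(\xi)$, and the extension to other criteria.

## Appendix

### A1. Proof of Theorem 1

The proof rests on four lemmas. The first replaces matrices by their diagonals. Its sign-vector construction is adapted from Harman and Pronzato (2007, Thm. 3).

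**Lemma A1.** *The pair $(\lambda,\sigma)$ is realizable if and only if there are vectors $u_k,v_k\in\mathbb R^m_+$ with $\sum_ku_k=\mathbf 1$ and $\sum_kv_k=\lambda$ such that, for every $k$,*

$$\sum_iu_{ki}=\varsigma_k,\qquad\sum_i\frac{u_{ki}}{\lambda_i}\le\sigma_k=\sum_i\frac{v_{ki}}{\lambda_i},\qquad\sum_iv_{ki}\le\mu_k\le\lambda_m\sigma_k. \tag{A1}$$

*There is then a realization of rank at most one with $M(\xi)=I_m$ and $M^\star=\operatorname{diag}(\lambda)$.*

*Proof.* A common non-singular congruence of the local matrices changes neither the sensitivities nor $\lambda$. In any realization we may therefore assume that $M(\xi)=I_m$ and $M^\star=\operatorname{diag}(\lambda)$.

Let $u_k$ and $v_k$ be the diagonals of $M_k(\xi)$ and $M_k(\xi^\star)$. The equalities in (A1) follow from the definitions and (1). Averaging $\phi_k(\cdot,\xi^\star)\le\sigma_k$ with the weights of $\xi$ gives the first inequality. Averaging $\phi_k(\cdot,\xi)\le\mu_k$ with the weights of $\xi^\star$ gives the second. The third follows from (13).

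Conversely, for $b\in\mathbb R^m_+$, let $\mathcal R(b)$ be the list of the $2^m$ matrices $gg^{\mathsf T}$ with $g=(\pm\sqrt{b_1},\dots,\pm\sqrt{b_m})^{\mathsf T}$. Each has diagonal $b$, and their average is $\operatorname{diag}(b)$. Give stage $k$ the matrices in $\mathcal R(u_k)$ and $\mathcal R(v_k)$, together with $\mu_k\boldsymbol e_m\boldsymbol e_m^{\mathsf T}$.

Let $\xi$ be uniform on $\mathcal R(u_k)$ in each stage. Then $M(\xi)=I_m$. The sensitivities in stage $k$ are $\varsigma_k$, $\sum_iv_{ki}$ and $\mu_k$, so $\xi$ has the required profile.

Let $\xi^\star$ be uniform on $\mathcal R(v_k)$ in each stage. Then $M(\xi^\star)=\operatorname{diag}(\lambda)$, and its sensitivities are $\sum_iu_{ki}/\lambda_i$, $\sigma_k$ and $\mu_k/\lambda_m$. Their mean under $\xi^\star$ and their maximum both equal $\sigma_k$. Thus $\xi^\star$ is optimal by (1). ∎

Note that the last inequality of (A1) follows from $\sigma_k=\sum_iv_{ki}/\lambda_i$ whenever $\sum_iv_{ki}=\mu_k$. The next lemma is a variant of a standard majorization argument (cf. Marshall *et al.*, 2011).

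**Lemma A2.** *Let $c\in\mathbb R^m$, $b\in\mathbb R^K$ and $a\in\mathbb R^K_+$ with $a(\mathcal K)=m$. Put $C(r)=\min\{c^{\mathsf T}u:u\in[0,1]^m,\ \mathbf 1^{\mathsf T}u=r\}$. There are vectors $u_k\in\mathbb R^m_+$ with*

$$\sum_ku_k=\mathbf 1,\qquad\mathbf 1^{\mathsf T}u_k=a_k,\qquad c^{\mathsf T}u_k\le b_k$$

*if and only if $C(a(S))\le b(S)$ for all $S\subseteq\mathcal K$.*

*Proof.* Necessity follows by summing over $k\in S$.

For sufficiency, consider all families $(u_k)$ satisfying the equality constraints. Their cost vectors $(c^{\mathsf T}u_k)_k$ form a non-empty compact convex set. If it misses $b-\mathbb R^K_+$, then separation gives $\eta\in\mathbb R^K_+$ with

$$\sum_k\eta_k(c^{\mathsf T}u_k-b_k)>0$$

for every such family. Relabel so that $\eta_1\ge\dots\ge\eta_K\ge\eta_{K+1}=0$. Fill $u_1,u_2,\dots$ in turn, always using the cheapest coordinates with remaining capacity. Then

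$$\sum_{k\le j}c^{\mathsf T}u_k=C\Big(\sum_{k\le j}a_k\Big)\le\sum_{k\le j}b_k .$$

Multiplying by $\eta_j-\eta_{j+1}$ and summing over $j$ gives a contradiction. ∎

The third lemma is the sandwich theorem of Frank (1982). We include a proof because we need the extreme value of one coordinate. A set function $f$ is supermodular if $f(S)+f(T)\le f(S\cup T)+f(S\cap T)$, and $g$ is submodular if $-g$ is supermodular. We abbreviate $S\cup\{k\}$ to $S+k$.

**Lemma A3.** *Let $f$ be supermodular and $g$ submodular on the subsets of $\mathcal K$, with $f\le g$ and $f(\emptyset)=g(\emptyset)=0$. Then some $\sigma\in\mathbb R^K$ satisfies $f(S)\le\sigma(S)\le g(S)$ for all $S$. The least possible value of $\sigma_k$ is*

$$c=\max_{S\not\ni k}\,[f(S+k)-g(S)].$$

*Proof.* Any such vector has $\sigma_k=\sigma(S+k)-\sigma(S)\ge c$, by choosing a maximizing $S$. We construct one with $\sigma_k=c$ by induction on $K$, the case $K=0$ being trivial. For $S,T\not\ni k$,

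$$f(S+k)+f(T)\le f((S\cup T)+k)+f(S\cap T)\le g((S\cup T)+k)+g(S\cap T)\le g(T+k)+g(S).$$

Hence $c\le g(T+k)-f(T)$ for all $T\not\ni k$. On the subsets of $\mathcal K\setminus\{k\}$, define

$$f'(S)=\max\{f(S),f(S+k)-c\},\qquad g'(S)=\min\{g(S),g(S+k)-c\}.$$

The definition of $c$, the bound just obtained and $f\le g$ give $f'\le g'$. Since $f'(\emptyset)\ge0\ge g'(\emptyset)$, both functions vanish at $\emptyset$.

The function $f'$ is supermodular. To see this, apply the supermodular inequality for $U\mapsto f(U)-c\,|U\cap\{k\}|$ to the two sets attaining $f'(S)$ and $f'(T)$. In the same way, $g'$ is submodular. By induction some vector lies between $f'$ and $g'$, and we extend it by $\sigma_k=c$. ∎

**Lemma A4.** *If $\Phi(r,z)$ is convex and non-increasing in $z$, then the maximum of $\Phi(\varsigma(S),\mu(S))$ over $S\subseteq\mathcal K$ is attained at some $S_j$. The maximum over $S\not\ni k$ is attained at some $S_j\setminus\{k\}$.*

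*Proof.* Fix $S$. Minimize $\sum_l\vartheta_l\mu_l$ over $\vartheta\in[0,1]^K$ subject to $\sum_l\vartheta_l\varsigma_l=\varsigma(S)$. By the ordering of the stages, there is a minimizer of the form $(1,\dots,1,\vartheta_j,0,\dots,0)$. So the segment joining $(\varsigma(S_{j-1}),\mu(S_{j-1}))$ and $(\varsigma(S_j),\mu(S_j))$ contains a point $(\varsigma(S),z)$ with $z\le\mu(S)$. Monotonicity and convexity give the first claim. The second follows by omitting stage $k$. ∎

We now prove the three parts of the theorem.

*Part (i).* The conditions of Lemma A1 and the conditions (2) each imply that $\sigma\ge0$ and $\sigma(\mathcal K)=m$, so assume this. By Lemma A2 with costs $1/\lambda_i$, the vectors $u_k$ exist if and only if $F(\varsigma(S))\le\sigma(S)$ for all $S$.

Next apply Lemma A2 to the vectors $(v_{ki}/\lambda_i)_i$, with costs $\lambda_i$, $a=\sigma$ and $b=\mu$. For these costs, $C(r)\le z$ is equivalent to $r\le J(z)$. So the vectors $v_k$ exist if and only if $\sigma(S)\le J(\mu(S))$ for all $S$.

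Finally, the inequalities $\mu_k\le\lambda_m\sigma_k$ hold for all $k$ if and only if their sums over all sets $\mathcal K\setminus S$ hold. These sums read

$$\sigma(S)\le m-\frac{m+\epsilon-\mu(S)}{\lambda_m}.$$

The three families of inequalities together are (2).

*Parts (ii) and (iii).* If (2) holds, then $S=\mathcal K$ gives $J(m+\epsilon)=m$, that is, $\sum_i\lambda_i\le m+\epsilon$. The other inequalities in (3) are immediate.

Conversely, assume (3). Lemma A4 with $\Phi(r,z)=F(r)-\Gamma(z)$ gives $F(\varsigma(S))\le\Gamma(\mu(S))$ for all $S$. Put

$$g(S)=\Gamma(\mu(S)),\qquad f(S)=F(\varsigma(S))\ \text{ for }S\ne\mathcal K,\qquad f(\mathcal K)=m.$$

Then $g(\mathcal K)=m$, $f\le g$ and $f(\emptyset)=g(\emptyset)=0$. A concave function of a non-negative additive set function is submodular, and a convex one is supermodular. Raising the value at $\mathcal K$ from $F(m)$ to $m$ preserves supermodularity. Lemma A3 therefore applies, and the vectors between $f$ and $g$ are exactly the solutions of (2). This proves (ii).

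In the formula of Lemma A3, the set $S=\mathcal K\setminus\{k\}$ contributes $m-\Gamma(m+\epsilon-\mu_k)$. Since $F(m)\le m$, the least value of $\sigma_k$ is the larger of this number and

$$\max_{S\not\ni k}\,[F(\varsigma_k+\varsigma(S))-\Gamma(\mu(S))].$$

Lemma A4 with $\Phi(r,z)=F(\varsigma_k+r)-\Gamma(z)$ reduces this to (4). ∎

### A2. Proof of Theorem 2

Suppose that an optimal design uses $x$ in stage $k$. By (13) and Theorem 1,

$$\mu_k\ge\phi_k(x,\xi)\ge\lambda_1\sigma_k\ge\lambda_1\underline\sigma_k(\lambda)\ge\tau_k .$$

Thus $\tau_k$ is safe. Since $\Lambda\ne\emptyset$, every profile occurs in some problem, and so $\tau_k\le\mu_k$.

For the converse we add a node that violates the optimality condition, as Harman and Pronzato (2007) did for one stage. By Theorem 1 there is a realizable pair with $\lambda_1\sigma_k<\varphi$. Take its realization from Lemma A1. Add a node $x$ with $\Upsilon_k(x)=\varphi\boldsymbol e_1\boldsymbol e_1^{\mathsf T}$ and $\Upsilon_l(x)=0$ for $l\ne k$. Since $\phi_k(x,\xi)=\varphi\le\mu_k$, the profile of $\xi$ is unchanged.

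At the former optimum, the new node has sensitivity $\varphi/\lambda_1>\sigma_k$. By (1), the optimal determinant strictly increases. A design that does not use $x$ in stage $k$ has its information matrix dominated by that of a design of the former problem. Such a design cannot be optimal. ∎

### A3. Proof of Theorem 3

Write $C=m(m+\epsilon)$. For ordered $\lambda$ we have $F(a)=\sum_iw_i/\lambda_i$, where $\sum_iw_i=a$.

**Lemma A5.** *For $\epsilon>0$ and $0<a\le m$,*

$$h(a,\epsilon)=\min\Big\{\lambda_1F(a):\ 0<\lambda_1\le\dots\le\lambda_m,\ \Big(\sum_i\lambda_i\Big)\Big(\sum_i\lambda_i^{-1}\Big)\le C\Big\}.$$

*The minimum is attained at a vector with $\lambda_1<\lambda_2$, $\sum_i\lambda_i=m+\epsilon$ and $\sum_i\lambda_i^{-1}=m$.*

*Proof.* All sums in this proof run over $i\ge2$. Put $\zeta_i=\lambda_1/\lambda_i$, $P=\sum\zeta_i$ and $Q=\sum1/\zeta_i$. The constraint becomes $(1+P)(1+Q)\le C$, and the objective becomes $w_1+\sum w_i\zeta_i$.

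For $c\ge0$, put $W=\sum\sqrt{c+w_i}$ and $q=\sqrt{cC}-W$. The Cauchy–Schwarz inequality gives

$$\sum(c+w_i)\zeta_i\ge\frac{W^2}Q,\qquad cC=(W+q)^2\le\Big(\frac{W^2}Q+q^2\Big)(Q+1).$$

Consequently,

$$\sum w_i\zeta_i\ge\frac{W^2}Q-cP\ge c+\frac{W^2}Q-\frac{cC}{1+Q}\ge c-q^2. \tag{A2}$$

It remains to attain equality. Put $V=\sum(c+w_i)^{-1/2}$. As $c$ runs over $(0,\infty)$, the ratio $q/\sqrt c$ increases from $-\infty$ to $\sqrt C-m+1>1$. So $q$ vanishes at some $c_0>0$ and is positive beyond it. The product $q(\sqrt{C/c}-V)$ is zero at $c_0$ and tends to $(\sqrt C-m+1)^2>1$. Choose $c>c_0$ at which it equals one, and set $\zeta_i=q/\sqrt{c+w_i}$. Then

$$1+P=1+qV=q\sqrt{C/c},\qquad1+Q=1+\frac Wq=\frac{\sqrt{cC}}q,$$

so the constraint holds with equality. Moreover,

$$\sum w_i\zeta_i=qW-cqV=c-q^2 .$$

This number is positive, so $q<\sqrt c$ and $1>\zeta_2\ge\dots\ge\zeta_m$. The corresponding $\lambda$ is ordered, has $\lambda_1<\lambda_2$ and gives equality in (A2). Rescaling it yields the stated normalization. ∎

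*Part (i).* Put $a=\varsigma_k$. Every realizable pair satisfies $\sigma_k\ge F(a)$ and (5). Lemma A5 therefore gives $\tau_k\ge h(a,\epsilon)$.

For equality, take the minimizer $\lambda$ of Lemma A5. Since $F$ is convex with $F(0)=0$ and $F(m)=m$, we have $F(a)\le a$. Consider the vectors with coordinates

$$v_i'=\frac{F(a)}m\lambda_i,\qquad v_i''=\frac{F(a)}aw_i\lambda_i .$$

Both lie between $0$ and $\lambda$, and both satisfy $\sum_iv_i/\lambda_i=F(a)$. We have $\sum_iv_i'\le a+\epsilon$, and the Cauchy–Schwarz inequality gives $\sum_iv_i''\ge a$. Hence some convex combination $v_k$ of the two has its coordinate sum in $[a,a+\epsilon]$.

Put $u_k=w$ and, for $l\ne k$,

$$u_l=\frac{\varsigma_l}{m-a}(\mathbf 1-w),\qquad v_l=\frac{\varsigma_l}{m-a}(\lambda-v_k).$$

If $a=m$, then $w=\mathbf 1$ and $v_k=\lambda$, and we take $u_l=v_l=0$ instead. For every $l\in\mathcal K$, define $\mu_l=\sum_iv_{li}$ and $\sigma_l=\sum_iv_{li}/\lambda_i$. Then $\mu_l\ge\varsigma_l$, $\mu(\mathcal K)=m+\epsilon$ and $\sum_iu_{li}/\lambda_i=\sigma_l$. Lemma A1 applies to this profile, and so $\tau_k\le\lambda_1F(a)=h(a,\epsilon)$.

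*Part (ii).* For $a=n$, the expression maximized in (9) is $c-(R\sqrt c-n\sqrt{c+1})^2$. With $\sqrt c=\sinh\vartheta$, it becomes

$$B-(B+n^2)\cosh2\vartheta+Rn\sinh2\vartheta .$$

Since $R>n+1$, we have $B+n^2>Rn$. The maximum is thus

$$B-\sqrt{(B+n^2)^2-R^2n^2}=B-\sqrt{B^2-n^2}.$$

The next two formulae follow from Lemma A5. Indeed, $F(a)=aF(1)$ for $a\le1$, and $\lambda_1F(a)=\lambda_1F(m-1)+a-m+1$ for $a\ge m-1$. For $n=m-1$ we have $B=m-1+m\epsilon/2$, which gives $h(m,\epsilon)=H_m(\epsilon)$.

*Part (iii).* Take the minimizer of Lemma A5 for $a=\varsigma_k$. It is also feasible for $a=m$, so

$$m-H_m(\epsilon)\ge\sum_i\Big(1-\frac{\lambda_1}{\lambda_i}\Big)\ge\sum_iw_i\Big(1-\frac{\lambda_1}{\lambda_i}\Big)=\varsigma_k-h(\varsigma_k,\epsilon).$$

If $\varsigma_k<m-1$, then $w_2<1$, and the second inequality is strict because $\lambda_1<\lambda_2$. The claim follows from $\tau_k^{\mathrm V}\le H_m(\epsilon)-(m-\varsigma_k)$. ∎

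### A4. Proof of Theorem 4

For $t\ge0$, put $E(t)=\sum_l\min\{\epsilon_l,t\mu_l\}$. The set $\{l:\epsilon_l\le t\mu_l\}$ is one of the $S_j$, so $E(t)=\min_j\{\epsilon(S_j)+tz_j\}$. By (10),

$$t\le\omega\iff t^2\le2E(t). \tag{A3}$$

*Lower bound.* Take a realizable pair and the vectors of Lemma A1. Put $\alpha=\min\{\lambda_1,1\}$ and $\beta=\lambda_m$. By (5), $\beta\ge1$. Let $L=\log(\beta/\alpha)$ and

$$D_l=\sum_i\Big(1-\frac1{\lambda_i}\Big)(v_{li}-u_{li}).$$

From (A1),

$$D_l=\Big(\sum_iv_{li}-\varsigma_l\Big)-\Big(\sigma_l-\sum_i\frac{u_{li}}{\lambda_i}\Big)\le\epsilon_l .$$

In particular, $\varsigma_l\le\mu_l-D_l$. Bounding the terms in $v_l$ and $u_l$ separately, we obtain

$$D_l\le\Big(1-\frac1\beta\Big)\mu_l+\Big(\frac1\alpha-1\Big)(\mu_l-D_l).$$

This rearranges to $D_l\le(1-\alpha/\beta)\mu_l\le L\mu_l$. Hence $\sum_lD_l\le E(L)$. On the other hand,

$$\sum_lD_l=\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\ge\sum_i\log^2\lambda_i\ge\log^2\alpha+\log^2\beta\ge\frac{L^2}2 .$$

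By (A3), $L\le\omega$, and so $\lambda_m/\lambda_1\le e^\omega$. The last inequality of (A1) now gives $\lambda_1\sigma_k\ge e^{-\omega}\mu_k$. This proves the lower bound in (11).

*Upper bound.* Put $\nu=\min\{\omega,1\}$. If $\nu=0$, the claim is $\tau_k\le\mu_k$, which is part of Theorem 2. Otherwise it suffices to find a realizable pair with $\lambda_1\sigma_k\le(1-\nu/40)\mu_k$. We distinguish two cases.

*Case 1: $\epsilon<2\nu/5$.* Put $E_0(t)=\sum_l\min\{\epsilon_l,t\varsigma_l\}$. By (A3),

$$\frac{\nu^2}2\le E(\nu)\le E_0(\nu)+\nu\epsilon,$$

so $E_0(\nu)\ge\nu^2/10$. With $\delta=\nu/40$, this gives $E_0(\delta)\ge E_0(\nu)/40\ge4\delta^2$. Therefore

$$4\delta^2\le\epsilon(S)+\delta\,\varsigma(\mathcal K\setminus S)\quad\text{for all }S\subseteq\mathcal K. \tag{A4}$$

Let $\rho=1+\epsilon/m$, and take

$$\lambda=\rho\,(1-\delta,1,\dots,1,1+\delta),\qquad\sigma_l=\mu_l/\rho .$$

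We check (2). Clearly $\sigma(\mathcal K)=m$. Since $\sum_i\lambda_i=m+\epsilon$ and $\lambda_m\ge\rho$, we have $\Gamma(z)\ge z/\rho$ on $[0,m+\epsilon]$. This gives the upper inequalities.

For the lower ones, put $r=\varsigma(\mathcal K\setminus S)$. If $r\ge1$, then $\rho F(\varsigma(S))\le\varsigma(S)\le\mu(S)$. If $r<1$, then (A4) gives

$$\rho F(\varsigma(S))=m+\frac{2\delta^2}{1-\delta^2}-\frac r{1-\delta}\le\varsigma(S)+4\delta^2-\delta r\le\mu(S).$$

The pair is thus realizable, and $\lambda_1\sigma_k=(1-\nu/40)\mu_k$.

*Case 2: $\epsilon\ge2\nu/5$.* Put $\eta=2\nu/5$, so that $\eta\le\min\{\epsilon,1\}$. Suppose that $b\in\mathbb R^m_+$ satisfies $\sum_ib_i=m$, that $\lambda=b+\epsilon\boldsymbol e_m$ is positive and ordered, and that

$$\sum_i\frac{b_i-1}{\lambda_i}\ge0. \tag{A5}$$

Then the vectors $u_l=(\varsigma_l/m)\mathbf 1$ and $v_l=(\varsigma_l/m)b+\epsilon_l\boldsymbol e_m$ satisfy the conditions of Lemma A1, with

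$$\sigma_l=\varsigma_l\Big(1-\frac\epsilon{m\lambda_m}\Big)+\frac{\epsilon_l}{\lambda_m}\le\mu_l .$$

If $m=2$, take $b=\mathbf 1$. Then $\lambda=(1,1+\epsilon)$ and

$$\lambda_1\sigma_k\le\Big(1-\frac\epsilon{2(1+\epsilon)}\Big)\mu_k\le\Big(1-\frac\eta4\Big)\mu_k\le\Big(1-\frac\nu{40}\Big)\mu_k .$$

If $m\ge3$, take

$$b=\Big(1-\frac\eta{16},\,1,\dots,1,\,1+\frac{5\eta}{16},\,1-\frac\eta4\Big).$$

Then $\lambda_m\ge1+3\eta/4$, so $\lambda$ is ordered and $(\lambda_m-1)/\lambda_m\ge3\eta/7$. Using $\sum_i(b_i-1)=0$, we find

$$\sum_i\frac{b_i-1}{\lambda_i}=-\sum_i\frac{(b_i-1)(\lambda_i-1)}{\lambda_i}\ge\eta^2\Big(\frac3{28}-\frac1{240}-\frac{25}{256}\Big)>0 .$$

Thus (A5) holds, and $\lambda_1\sigma_k\le(1-\eta/16)\mu_k=(1-\nu/40)\mu_k$. ∎
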